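# THE MINIMAX RISK OF ESTIMATING THE FUNCTIONAL DISTANCE BETWEEN ATTENTION HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distance between the outputs of two attention rows is determined by the Gram matrix of the values, which has to be estimated from sampled inputs. For $n$ inputs, $D$ keys and values of norm at most $R$, the known estimation theorem concerns squared distances, and for the distance itself it guarantees a uniform error of order $R(\log D/n)^{1/4}$. We prove that the minimax uniform error has order

$$R\min\Big\{1,\sqrt{\log D\,\log\big(e+\min\{D,n/\log D\}\big)/n}\Big\}$$

for every $n$, every $D$ and every output dimension. For long contexts, $\log n\ll\log D\ll n$, we also determine the constant: the risk is $(2+o(1))R\sqrt{\log D\,\log(n/\log D)/n}$. In this regime the worst-case error of the plug-in estimator is asymptotically $\sqrt2$ times larger, and adding an explicit number under its square root makes it optimal. The upper bounds follow from a Chernoff inequality for empirical quadratic forms that holds uniformly over the $\ell_1$ ball with a sharp leading constant.

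## 1 INTRODUCTION

Two attention rows $p$ and $q$ acting on a value matrix $V$ write the outputs $V^\top p$ and $V^\top q$. Anonymous (2026, Theorem 1) shows that the rows alone do not determine the distance between these outputs, and that its root mean square $d_G(p,q)$ is determined by $G=\mathbb E[VV^\top]$. These two statements are exact. The third part of that theorem estimates $d_G^2$, uniformly over rows, with error of order $R^2\sqrt{\log D/n}$. Taking square roots gives only $R(\log D/n)^{1/4}$ for $d_G$. The loss falls on nearby pairs, which are the pairs that matter when one looks for similar heads.

Small distances are hard to estimate because they can come from rare inputs. For example, suppose that two outputs differ by $2R$ on a fraction $1/n$ of the inputs and agree elsewhere. Their distance is $2R/\sqrt n$, but with probability about $1/e$ the sample reports zero. A uniform guarantee must cover all row pairs at once, including pairs that isolate whatever the sample happened to miss.

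This raises two questions. How accurately can all the distances be estimated together? Is the plug-in estimator the best way to do it?

Besides Anonymous (2026), the closest results concern restricted isometries and scalar values. Brugiapaglia et al. (2021, Theorem 1.1) treat random vectors with bounded coordinates and arbitrary covariance. Applied scale by scale, their bound gives a distance error of order $R\log n\sqrt{\log D/n}$. Burstein et al. (2026) remove a logarithm from the sample complexity for flat orthogonal transforms at fixed distortion, matching the order of the Walsh lower bound of Błasiok et al. (2019). These works do not identify a leading constant or bound the error of arbitrary estimators.

We make three contributions.

(i) *Rate.* We determine the minimax risk up to absolute constants for all sample sizes, numbers of keys and output dimensions (Theorem 1(b)).

(ii) *Constant.* For long contexts we find the exact asymptotic risk, attain it with an explicit estimator, and show that the plug-in estimator loses a factor $\sqrt2$ (Theorem 1(a) and (c)).

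(iii) *Concentration.* We prove a uniform Chernoff bound for vector-valued dictionaries with arbitrary covariance (Theorem 2). It contains the earlier bound for squared distances, up to a constant, and improves on it for nearby pairs.

Throughout, the rows are fixed signatures: they may be chosen after seeing the sample, but they do not vary with the input.

## 2 SETUP

Let $D\ge3$ and let $\mathcal S^D$ be the set of strictly positive probability vectors in $\mathbb R^D$. A law $P$ on $\mathbb R^{D\times d_{\rm out}}$ is *admissible* if every row of $V\sim P$ has Euclidean norm at most $R$. From independent samples $V^{(1)},\dots,V^{(n)}$ of $P$ we form $\hat G=n^{-1}\sum_iV^{(i)}V^{(i)\top}$. With $\|x\|_G^2=x^\top Gx$, the Gram distance and its plug-in estimator are

$$d_G(p,q)=\|p-q\|_G,\qquad \hat d(p,q)=\|p-q\|_{\hat G}.$$

The minimax risk and the worst-case risk of the plug-in estimator are

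$$\mathcal M=\inf_{\check d}\sup_P\mathbb E\sup_{p,q\in\mathcal S^D}|\check d(p,q)-d_G(p,q)|,\qquad \mathcal M_{\rm plug}=\sup_P\mathbb E\sup_{p,q\in\mathcal S^D}|\hat d(p,q)-d_G(p,q)|.$$

Here $P$ is admissible and $\check d$ is any estimator. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ denote positive absolute constants that may change between lines. We set

$$K=\log(2D),\qquad L=\log\big(e+\min\{D,n/K\}\big),\qquad \omega=2R\sqrt{KL/n},$$

so that $1\le L\le K\le D$. The *shifted estimator* is

$$\tilde d(p,q)=\sqrt{\hat d(p,q)^2+\omega^2/3}.$$

## 3 ESTIMATION OF THE FUNCTIONAL DISTANCE

**Theorem 1 (Minimax estimation of the functional distance).** *Let $n\ge1$, $D\ge3$ and $d_{\rm out}\ge1$.*

(a) Uniform estimation. *For every admissible law and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\sup_{p,q}|\tilde d-d_G|\le\omega+CRL^{1/4}\sqrt{\frac{\log(2D/\eta)}n},\qquad \sup_{p,q}|\hat d-d_G|\le\sqrt2\,\omega+CRL^{3/8}\sqrt{\frac{\log(2D/\eta)}n}.$$

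(b) Rate. $\;c\min\{R,\omega\}\le\mathcal M\le\mathcal M_{\rm plug}\le C\min\{R,\omega\}$.

(c) Constant. *Put $L_*=\min\{L,K/2\}$ and $\chi=\sqrt{L_*(K-L_*)/(KL)}\in[\frac12,1]$. Along any sequence with $L\to\infty$,*

$$\chi-o(1)\le\frac{\mathcal M}{\omega}\le1+o(1),\qquad \chi-o(1)\le\frac{\mathcal M_{\rm plug}}{\sqrt2\,\omega}\le1+o(1).$$

*In particular, if $\log n=o(\log D)$ and $\log D=o(n)$, then*

$$\mathcal M=(2+o(1))\,R\sqrt{\frac{\log D\,\log(n/\log D)}n},\qquad \mathcal M_{\rm plug}=(\sqrt2+o(1))\,\mathcal M,$$

*and $\tilde d$ is asymptotically minimax.*

Part (a) needs no lower bound on the distances and no condition on $G$. By part (b), for small $\varepsilon$, accuracy $\varepsilon R$ is attainable exactly when $n$ is at least of order $\varepsilon^{-2}\log D\,\log(e+\min\{D,1/\varepsilon\})$. The earlier guarantee required order $\varepsilon^{-4}\log D$. Part (c) shows that a one-line correction of the plug-in estimator is optimal for long contexts, and that scalar values are already the hardest case there. Appendices D and E contain the proof.

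*Remark 1 (Distinct heads).* The proof of (a) uses only $\|p-q\|_1\le2$. It therefore applies to the stacked values of two heads, evaluated on the same inputs, and to the vector $(p,-q)$. For $H$ heads, a union bound gives (a) for all cross-head distances, with $2D$ in place of $D$ and $\eta/H^2$ in place of $\eta$. The number of heads enters only the remainder.

## 4 A UNIFORM CHERNOFF BOUND

In this section $R=1$. Write

$$\Delta(x)=x^\top(\hat G-G)x,\qquad \mathcal B_r=\{x\in\mathbb R^D:\|x\|_1\le1,\ \|x\|_G\le r\}.$$

Let $h(a,b)=a\log(a/b)-a+b$ be the Poisson divergence, with $h(0,b)=b$ and $h(a,0)=\infty$ for $a>0$, and put $h(u)=h(u,1)$. For $b,\Lambda\ge0$ define the deviation widths

$$\psi_\pm(b,\Lambda)=\max\{\pm(a-b):a\ge0,\ h(a,b)\le\Lambda\}.$$

Both are at most $\sqrt{2b\Lambda}+\Lambda/3$ (Lemma 1). For one fixed $x$, the classical Chernoff bound gives these widths with $\Lambda=\log(1/\eta)/n$. The next theorem identifies the price of uniformity.

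**Theorem 2 (Uniform Chernoff bound).** *Let $\ell\ge1$ and $\tau\ge0$, and put*

$$\kappa=\frac{K+\tau}n,\qquad \Lambda=\frac{2K\ell}n,\qquad \delta=\ell^{1/4}\sqrt\kappa.$$

*Suppose that $r\ge\delta$ and $\min\{D,r^{-2}\}\le e^\ell$. For every admissible law, with probability at least $1-3e^{-\tau}$, both signs satisfy*

$$\sup_{x\in\mathcal B_r}\pm\Delta(x)\le\psi_\pm(r^2,\Lambda)+C\delta\,(r+\sqrt\Lambda).$$

The choice $r=\ell=1$ gives $|\Delta(x)|\le C\sqrt\kappa$ on the whole $\ell_1$ ball, the case $\kappa>1$ being trivial. Up to the constant, this is the upper bound of Anonymous (2026, Theorem 1(c)). The factor $2$ in $\Lambda$ produces the leading terms of Theorem 1(a), so by Theorem 1(c) it cannot be lowered.

The proof is in Appendices B and C. In outline, we let $x$ depend on the sample and reveal information about it in stages. At stage $m$, the output on an independent input is known up to sub-Gaussian noise of size $m^{-1/2}$. Information revealed at that stage is charged at rate $1/m$, and the total charge is at most $K$. For each input we stop when the output first becomes visible above the noise. At that time $T$, its squared norm rarely exceeds about $2\ell/T$, which gives $2K\ell$. The later stages contribute only to the remainder.

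**Corollary 1 (Restricted isometry with an explicit leading constant).** *Fix $\varepsilon\in(0,1)$ and $\gamma>0$. Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^D$, where $\mathbb EXX^\top=I$ and $\|X\|_\infty\le\Gamma$. If $\Gamma^2s$ is large enough in terms of $\varepsilon$ and $\gamma$, and*

$$n\ge\frac{2+\gamma}{h(1+\varepsilon)}\,\Gamma^2s\,\log(\Gamma^2s)\log(2D),$$

*then, with probability at least $1-3/(2D)$, every unit vector $y$ with $\|y\|_1\le\sqrt s$ satisfies $|n^{-1}\sum_i\langle X_i,y\rangle^2-1|\le\varepsilon$.*

## 5 LOWER BOUNDS

**Proposition 1 (Lower bounds).** *Along any sequence with $L\to\infty$,*

$$\mathcal M\ge(2-o(1))R\sqrt{L_*(K-L_*)/n},\qquad \mathcal M_{\rm plug}\ge(2\sqrt2-o(1))R\sqrt{L_*(K-L_*)/n}.$$

The proof, in Appendix E, builds a pool of rare inputs in which every subset of a prescribed size is isolated by some pair of rows. The plug-in estimator fails on a subset that was never observed. For an arbitrary estimator, each input receives one of two nearby probabilities. Many inputs of each kind then have the same observed count, and the estimator cannot tell them apart.

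## 6 RELATED WORK

Uniform bounds for quadratic forms over sparse vectors and $\ell_1$ balls were developed by Rudelson & Vershynin (2008), Haviv & Regev (2016) and Brugiapaglia et al. (2021). The idea that one entropy budget can pay for all amplitude levels is due to Burstein et al. (2026), who implement it by mirror descent and counting. For flat transforms at fixed distortion they already obtain the order in Corollary 1, with the smaller factor $\log(2eD/s)$ in place of $\log(2D)$ and an unspecified constant.

Our stages are instead optimizers of the information bottleneck (Tishby et al., 1999). The step from optimality to a strong data processing inequality is the argument of Anantharam et al. (2013, Theorem 4). Related ideas are decompositions into concentrated measures (Austin, 2018) and bounds on selection bias by mutual information, in one step (Russo & Zou, 2016) or along a chain (Asadi et al., 2018). We also use Maurey's sampling method (Pisier, 1981), weighted Pinsker inequalities (Bolley & Villani, 2005) and an amplification argument in the style of Bollobás & Thomason (1987). Shifting a Poisson count before taking its square root is classical (Anscombe, 1948).

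## 7 CONCLUSION

The Gram distance can be estimated uniformly with error of order $\min\{R,\omega\}$, and no estimator does better. For long contexts the risk is asymptotic to $\omega$, and the shifted estimator attains it. When $D$ is polynomial in $n$, Theorem 1(c) locates the constant only within a factor of at most two, and we leave its value open. The constants in the remainders are not optimized, and we make no numerical claim for samples of around a hundred inputs.

## REFERENCES

V. Anantharam, A. Gohari, S. Kamath and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

Anonymous. Identifying the functional distance between attention heads. Submission to ICLR 2027, 2026.

F. J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35, 1948.

A. R. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

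T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128, 2018.

J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.

F. Bolley and C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse*, 14, 2005.

B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 7, 1987.

S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 53, 2021.

W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

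C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

N. Tishby, F. Pereira and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

# APPENDIX

**Roadmap.** Appendix A collects elementary inequalities, and Appendix B constructs the filtration. Appendix C proves Theorem 2 and Corollary 1. Appendix D proves Theorem 1(a). Appendix E proves Proposition 1 and completes Theorem 1. In Appendices A to D we scale to $R=1$.

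## A ELEMENTARY INEQUALITIES

Let $\phi(y)=e^y-1-y$. Young's inequality reads $(u-1)y\le h(u)+\phi(y)$ for $u\ge0$ and real $y$. For $y\ge0$ and $0<s\le1$ we have $\phi(\pm sy)\le s^2\phi(y)$, and hence

$$|u-1|\,y\le h(u)/s+s\,\phi(y).\tag{1}$$

For nonnegative numbers,

$$|a-a'|\le\alpha\sqrt{a'}+\beta^2\quad\Longrightarrow\quad|\sqrt a-\sqrt{a'}|\le\alpha+\beta,\tag{2}$$

because $w=|\sqrt a-\sqrt{a'}|$ satisfies $w\max\{w,\sqrt{a'}\}\le|a-a'|$.

**Lemma 1.** *(a) In each argument separately, $\psi_\pm$ is concave, nondecreasing and subadditive. Moreover, $\psi_\pm(tb,\Lambda)\le t\psi_\pm(b,\Lambda)$ for $t\ge1$.*

*(b) If $h(a,b)\le\Lambda$, then*

$$|a-b|\le\sqrt{2b\Lambda}+\Lambda/3,\qquad|\sqrt a-\sqrt b|\le\sqrt\Lambda,\qquad\big|\sqrt{a+\Lambda/6}-\sqrt b\big|\le\sqrt{\Lambda/2}.$$

*Proof.* (a) Joint convexity of $h$ makes $\psi_\pm$ concave. The other properties hold for every nonnegative concave function on $[0,\infty)$.

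(b) We may assume $b,\Lambda>0$, since otherwise $a=b$. The inequality $\log(a/b)\ge2(1-\sqrt{b/a})$ gives $h(a,b)\ge(\sqrt a-\sqrt b)^2$, which is the second claim.

The function $\lambda^2/2-(1-\lambda/3)\phi(\lambda)$ and its derivative vanish at $0$, and its second derivative is $(1-(1-\lambda)e^\lambda)/3\ge0$. It is therefore nonnegative. With Young's inequality this gives, for every $\lambda<3$,

$$\lambda(a-b)\le\Lambda+\frac{b\lambda^2}{2(1-\lambda/3)}.$$

Put $y=\sqrt{b/(2\Lambda)}$. The choice $1/\lambda=1/3+y$ gives $a-b\le\sqrt{2b\Lambda}+\Lambda/3$, that is, $a+\Lambda/6\le(\sqrt b+\sqrt{\Lambda/2})^2$. If $b\ge\Lambda/2$, the negative choice $1/\lambda=1/3-y$ gives $b-a\le\sqrt{2b\Lambda}-\Lambda/3$, that is, $a+\Lambda/6\ge(\sqrt b-\sqrt{\Lambda/2})^2$. If $b<\Lambda/2$, the required lower bounds follow from $a\ge0$. □

We use two published concentration inequalities. Let $\bar v$ be the mean of $m$ i.i.d. vectors of norm at most $1$. Then $\sqrt m\|\bar v-\mathbb E\bar v\|$ has expectation at most $1$, and changing one vector changes it by at most $2/\sqrt m$. The bounded differences inequality (McDiarmid, 1989) gives

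$$\Pr\big(\sqrt m\|\bar v-\mathbb E\bar v\|>1+u\big)\le e^{-u^2/2}\qquad(u\ge0).\tag{3}$$

Next, let $Y_1,\dots,Y_n$ be i.i.d. symmetric $k\times k$ matrices with $\|Y_i\|\le b$ and $\|\mathbb EY_i^2\|\le v$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4), with probability at least $1-2ke^{-t}$,

$$\Big\|\frac1n\sum_iY_i-\mathbb EY_1\Big\|\le C\big(\sqrt{vt/n}+bt/n\big).\tag{4}$$

## B THE FILTRATION

We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

**Lemma 2 (Filtration).** *Let $Z$ take finitely many values, and attach to each value $z$ a probability vector $\mu_z$ on $2D$ points. There are finite-valued random variables $Q_1,Q_2,\dots$, coupled with $Z$, with the following properties.*

*(a) The numbers $J_m=I(Z;Q_{\le m})$ satisfy $J_m\le mK$ and $\sum_{m\ge1}J_m/(m(m+1))\le K$.*

*(b) For any fixed vectors $v_1,\dots,v_{2D}$ of norm at most $1$, the vector $f=\sum_j\mu_Z(j)v_j$ satisfies*

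$$\Pr\Big(\sqrt m\,\big\|f-\mathbb E[f\mid Q_{\le m}]\big\|\ge2+u\ \Big|\ Q_{\le m}\Big)\le5e^{-u^2/2}\qquad(m\ge1,\ u\ge0).$$

*Proof. Construction.* For a law $\pi$ on the values of $Z$, put $\mu_\pi=\sum_z\pi(z)\mu_z$ and $\Phi_m(\pi)=H(\pi)-mH(\mu_\pi)$. The convex hull of the graph of $\Phi_m$ is compact. Hence, among the finite mixture representations $\pi=\sum_iw_i\pi_i$ with $w_i>0$, there is one that maximizes $\sum_iw_i\Phi_m(\pi_i)$.

Given $Q_{<m}$, take such a representation of the conditional law $\pi$ of $Z$, and set $Q_m=i$ with probability $w_i\pi_i(Z)/\pi(Z)$. The new conditional law of $Z$ is $\pi_i$. Let $\nu_m=\mathbb E[\mu_Z\mid Q_{\le m}]$.

*Part (a).* Comparison with the representation that has a single term gives

$$J_m-J_{m-1}\le m\big(\mathbb EH(\nu_{m-1})-\mathbb EH(\nu_m)\big),$$

where $J_0=0$. Thus $\sum_m(J_m-J_{m-1})/m\le H(\nu_0)\le K$. The increments are nonnegative, so $J_m\le mK$. Exchanging sums gives the other claim.

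*Part (b).* Condition on $Q_{\le m}$ and let $\pi$ be the conditional law of $Z$. By maximality, splitting $\pi$ further cannot increase the average of $\Phi_m$. For $\pi'\ll\pi$ and small $\epsilon>0$, write $\pi=\epsilon\pi'+(1-\epsilon)\pi''$. Expressing entropy differences as average relative entropies and dropping a nonnegative term, we get

$$m\epsilon\,\mathrm{KL}(\mu_{\pi'}\|\nu_m)\le\epsilon\,\mathrm{KL}(\pi'\|\pi)+(1-\epsilon)\mathrm{KL}(\pi''\|\pi).$$

The last term is $O(\epsilon^2)$, so $m\,\mathrm{KL}(\mu_{\pi'}\|\nu_m)\le\mathrm{KL}(\pi'\|\pi)$. Applying the Gibbs variational formula twice, we obtain for every vector $y$

$$\log\mathbb E_\pi e^{\langle y,f\rangle}=\max_{\pi'}\big\{\mathbb E_{\pi'}\langle y,f\rangle-\mathrm{KL}(\pi'\|\pi)\big\}\le m\log\sum_j\nu_m(j)e^{\langle y,v_j\rangle/m}=\log\mathbb Ee^{\langle y,\bar v\rangle}.$$

Here $\bar v$ is the mean of $m$ independent draws of $v_j$ with $j\sim\nu_m$, so $f$ and $\bar v$ have the same expectation. Put $W=\sqrt m\|f-\mathbb E_\pi f\|$ and $\bar W=\sqrt m\|\bar v-\mathbb E\bar v\|$. Centre both moment generating functions and integrate over $y\sim N(0,\gamma^2mI)$. This gives $\mathbb E_\pi e^{\gamma^2W^2/2}\le\mathbb Ee^{\gamma^2\bar W^2/2}$.

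Let $0<\gamma<1$ and $\zeta=(\bar W-1)_+$. By (3), $\mathbb Ee^{\gamma\zeta^2/2}\le1/(1-\gamma)$. Also $\bar W^2\le\zeta^2/\gamma+1/(1-\gamma)$. Since $t\le e^{t/2}$ for all $t$,

$$\mathbb E_\pi e^{\gamma^2W^2/2}\le\frac{e^{1/(2(1-\gamma))}}{1-\gamma}\le e^{1/(1-\gamma)}.$$

Markov's inequality with $\gamma=1-1/(2+u)$ bounds the tail by $e^{2+u-(1+u)^2/2}=e^{3/2}e^{-u^2/2}\le5e^{-u^2/2}$. □

The next lemma bounds the effect of a change of weight on a concentrated quantity. In it, $C_0$ is a fixed absolute constant, and all random variables take finitely many values.

**Lemma 3 (Reweighting).** *Let $\mathcal F$ be a finite $\sigma$-field, $A\in\mathcal F$, $g$ an $\mathcal F$-measurable vector and $m\ge1$. Suppose that $W\ge0$, $\mathbb E[e^{W^2/C_0}\mid\mathcal F]\le2$ and*

$$\big|\Psi-\|g\|^2\big|\le2\|g\|W/\sqrt m+W^2/m.$$

*For $\rho'\ge0$, put $\rho''=\mathbb E[\rho'\mid\mathcal F]$, and let $\epsilon\ge\mathbb E[h(\rho');A]/m$. Then*

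$$\big|\mathbb E[(\rho'-\rho'')\Psi;A]\big|\le C\sqrt{\epsilon\,\mathbb E[\rho''(\|g\|^2+1/m);A]}+C\epsilon.$$

*Proof.* Atoms of $\mathcal F$ with $\rho''=0$ contribute nothing. Condition on any other atom, and put $u=\rho'/\rho''$ and $\mathcal H=\mathbb Eh(u)$. If $\mathcal H=0$, then $u=1$. Otherwise, (1) with $y=W^2/C_0$ and $s=\min\{1,\sqrt{\mathcal H}\}$ gives

$$\mathbb E|u-1|W^2\le C(\sqrt{\mathcal H}+\mathcal H).$$

Pinsker's inequality gives $\mathbb E|u-1|\le\min\{2,\sqrt{2\mathcal H}\}$. By Cauchy–Schwarz, $\mathbb E|u-1|W\le C\sqrt{\mathcal H}$. Since $\mathbb Eu=1$, we may subtract $\|g\|^2$ from $\Psi$, and so

$$|\mathbb E(u-1)\Psi|\le C\sqrt{(\|g\|^2+1/m)\mathcal H/m}+C\mathcal H/m.$$

Moreover, $\rho''\mathcal H=\mathbb E[h(\rho')\mid\mathcal F]-h(\rho'')\le\mathbb E[h(\rho')\mid\mathcal F]$. Multiply the last display by $\rho''$, average over the atoms in $A$, and apply Cauchy–Schwarz. □

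## C PROOFS FOR SECTION 4

### C.1 A vector selected from the sample

**Proposition 2.** *Let $\ell,\tau,\kappa,\Lambda,\delta$ be as in Theorem 2, and let $r\ge\delta$. Suppose that $P$ is admissible and finitely supported, with $P(V\ne0)\le e^\ell r^2$. Let $Z$ be the sample conditioned on an event of probability at least $e^{-\tau}$, and let $x=x(Z)\in\mathcal B_r$. Then*

$$\pm\mathbb E\Delta(x)\le\psi_\pm(r^2,\Lambda)+C\delta(r+\sqrt\Lambda).$$

*Proof.* **Step 0: notation and information bounds.** Let $V\sim P$ be independent of $Z$, and let $\hat P$ be the empirical law of $Z$. Put

$$\rho=\hat P(\{V\})/P(\{V\}),\qquad f=V^\top x,\qquad F=\|f\|^2\le1.$$

With $a=\mathbb E\rho F$ and $b=\mathbb EF\le r^2$, we have $\mathbb E\Delta(x)=a-b$.

The vector $f$ is a convex combination of the $2D$ signed rows $\pm v_i$ of $V$, with weights $(x_i)_\pm+(1-\|x\|_1)/(2D)$. These weights depend only on $Z$. Apply Lemma 2 to them, keeping $V$ independent of $(Z,Q_1,Q_2,\dots)$. Define

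$$\mathcal F_m=\sigma(V,Q_{\le m}),\quad\rho_m=\mathbb E[\rho\mid\mathcal F_m],\quad f_m=\mathbb E[f\mid\mathcal F_m],\quad W_m=\sqrt m\|f-f_m\|.$$

Lemma 2(b) gives

$$\Pr(W_m\ge2+u\mid\mathcal F_m)\le5e^{-u^2/2}.\tag{5}$$

If $Y$ is finite-valued and $(Z,Y)$ is independent of $V$, then

$$n\,\mathbb Eh\big(\mathbb E[\rho\mid V,Y]\big)\le I(Z;Y)+\tau.\tag{6}$$

Indeed, the left side is $n\,\mathbb E\,\mathrm{KL}(\mathbb E[\hat P\mid Y]\,\|\,P)$, and $\mathbb E[\hat P\mid Y]$ is the average of the $n$ conditional marginals of $Z$. By convexity, and by superadditivity of relative entropy with respect to a product measure, the left side is at most

$$\mathbb E\,\mathrm{KL}(P_{Z\mid Y}\|P^{\otimes n})=I(Z;Y)+\mathrm{KL}(P_Z\|P^{\otimes n})\le I(Z;Y)+\tau.$$

Put $e_m=\mathbb Eh(\rho_m)\le(J_m+\tau)/n$. Since $h(\rho_m)$ is a nonnegative submartingale, $e_m$ is nondecreasing. Lemma 2(a) therefore gives

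$$e_1\le\kappa,\qquad\sum_{m\ge1}\frac{e_m}{m(m+1)}\le\kappa,\qquad\sum_{j\ge0}2^{-j}e_{2^j}\le2\kappa.\tag{7}$$

Let $B=\lceil\sqrt{2\ell}\rceil$ and $M=2^{B^2}$, so that $M\ge e^\ell$ and $\log M\le C\ell$. Let $T$ be the first $m\ge2$ for which $m\|f_m\|^2\ge1$ or $m=M$. Then $\mathbb E[h(\rho_T);T\le m]\le e_m$. Hence, for every nonincreasing sequence $w(m)$ tending to $0$,

$$\mathbb E[h(\rho_T)w(T)]\le\sum_{m\ge1}\big(w(m)-w(m+1)\big)e_m.\tag{8}$$

In particular, $\mathbb E[h(\rho_T)/T]\le\kappa$. We compare both $b$ and $a$ with $a_T=\mathbb E\rho_TF$.

**Step 1: the leading term.** Put $U=\sqrt{2\ell}+4$, $\Theta=U^2+1$ and $\bar F=\min\{F,\Theta/T\}$. The sequence $w(m)=\min\{1,\Theta/m\}$ has decrements at most $\Theta/(m(m+1))$, and they sum to $1$. Jensen's inequality, (8) and Lemma 2(a) give

$$h(\mathbb E\rho_T\bar F,\mathbb E\bar F)\le\mathbb E[h(\rho_T)\bar F]\le\frac{\Theta K+\tau}n\le\Lambda+C\delta^2.$$

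Since $\mathbb E\bar F\le r^2$ and $\delta\le r$, Lemma 1 yields

$$\pm\mathbb E(\rho_T-1)\bar F\le\psi_\pm(r^2,\Lambda)+C\delta r.\tag{9}$$

**Step 2: the truncated part.** Put $\xi=T(F-\bar F)/16$ and $\xi_m=((1+W_m)^2-U^2)_+$. We claim that $\xi\le\xi_m/8$ on $\{T=m+1\}$.

On that event $m\|f_m\|^2\le1$, also when $m=1$, so $F\le(1+W_m)^2/m$. If $m+1\le\Theta$, then $F=\bar F$. Otherwise $\Theta/(m+1)\ge U^2/m$, and so $F-\bar F\le\xi_m/m\le2\xi_m/T$. This proves the claim.

Since $U>5$, the function $y\mapsto(\sqrt{U^2+y}-3)^2$ has derivative at least $2/5$ on $[0,\infty)$. By (5),

$$\Pr(\xi_m>y\mid\mathcal F_m)\le5e^{-(U-3)^2/2}e^{-y/5}\le5e^{-\ell-\sqrt{2\ell}}e^{-y/5}.$$

Integrating gives $\mathbb E[\phi(\xi_m/8)\mid\mathcal F_m]\le Ce^{-\ell-\sqrt{2\ell}}$. Moreover, $\xi_m=0$ when $V=0$. Summing over $m<M$,

$$\mathbb E[\phi(\xi)/T]\le C\,P(V\ne0)\,e^{-\ell-\sqrt{2\ell}}\log M\le Cr^2.$$

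Now (1), with $s=\sqrt\kappa/r\le1$, gives

$$\mathbb E|\rho_T-1|(F-\bar F)=16\,\mathbb E\big[|\rho_T-1|\xi/T\big]\le16(\kappa/s+Csr^2)\le C\delta r.$$

Together with (9), this proves

$$\pm(a_T-b)\le\psi_\pm(r^2,\Lambda)+C\delta r,\qquad\text{and hence}\qquad a_T\le C(r^2+\Lambda).\tag{10}$$

**Step 3: grouping the stopping times.** For $1\le i\le B$ define

$$A_i=\{V\ne0,\ 2^{(i-1)B}<T\le2^{iB}\}\in\mathcal F_T,\qquad z_i=\mathbb E[\rho/T;A_i],\qquad z=\sum_iz_i.$$

These events partition $\{V\ne0\}$, and $F=0$ outside that set. We have $1/T\le\|f_T\|^2+1/M$ and $\|f_T\|^2\le\mathbb E[F\mid\mathcal F_T]$. Young's inequality gives $\rho_1\le h(\rho_1)+e-1$. Therefore

$$z\le a_T+\frac{\mathbb E[\rho_1;V\ne0]}M\le a_T+\frac{\kappa+2e^\ell r^2}M\le C(r^2+\Lambda).\tag{11}$$

**Step 4: from $T$ to the end of its group.** Fix $i$. For $(i-1)B\le j\le iB$, put

$$T_j=\max\{T,2^j\},\qquad\alpha_j=z_i+\mathbb E[\rho_{T_j}F;A_i].$$

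Thus $\alpha_{(i-1)B}=z_i+\mathbb E[\rho_TF;A_i]$. For $j<iB$, only $A=A_i\cap\{T<2^{j+1}\}$ contributes to $\alpha_{j+1}-\alpha_j$, and $T_{j+1}=2^{j+1}$ on $A$. Apply Lemma 3 on $A$ with

$$\mathcal F=\mathcal F_{T_j},\quad g=f_{T_j},\quad m=2^j,\quad W=W_{T_j},\quad\Psi=F,\quad\rho'=\rho_{T_{j+1}},\quad\epsilon=\epsilon_j:=2^{-j}e_{2^{j+1}}.$$

The condition on $W$ follows from (5) if $C_0$ is large enough. The condition on $\Psi$ holds because $\|f-g\|\le W/\sqrt m$. On $A$ we have $1/m\le2/T$, so conditional Jensen gives $\mathbb E[\rho_{T_j}(\|g\|^2+1/m);A]\le2\alpha_j$. Hence $|\alpha_{j+1}-\alpha_j|\le C\sqrt{\epsilon_j\alpha_j}+C\epsilon_j$, and by (2),

$$|\sqrt{\alpha_{j+1}}-\sqrt{\alpha_j}|\le C\sqrt{\epsilon_j}.\tag{12}$$

**Step 5: all later stages at once.** Let $m=2^{iB}$ and $\alpha_\infty=z_i+\mathbb E[\rho F;A_i]$. Given all the other variables, draw $2m$ independent signed row indices from $\mu_Z$. Let $\bar v$ and $\bar v'$ be the means of the corresponding signed rows of $V$ over the first and last $m$ draws. The variable $\Psi=\langle\bar v,\bar v'\rangle$ has conditional expectation $F$.

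Let $Y$ consist of $Q_{\le m}$ and the $2m$ indices, and put $\rho'=\mathbb E[\rho\mid V,Y]$. Both $A_i$ and $\Psi$ are determined by $(V,Y)$, and $T_{iB}=m$ on $A_i$. Therefore

$$\alpha_\infty-\alpha_{iB}=\mathbb E[(\rho-\rho_m)\Psi;A_i]=\mathbb E[(\rho'-\rho_m)\Psi;A_i].$$

Since $I(Z;Y)\le J_m+2mK\le3mK$, inequality (6) gives $\mathbb Eh(\rho')/m\le3\kappa$. Apply Lemma 3 with $\mathcal F=\mathcal F_m$, $A=A_i$, $g=f_m$, $\epsilon=3\kappa$ and

$$W=W_m+\sqrt m\|\bar v-f\|+\sqrt m\|\bar v'-f\|.$$

The condition on $W$ follows from (3) and (5). The condition on $\Psi$ holds because $\bar v$ and $\bar v'$ are both within $W/\sqrt m$ of $g$. Since $1/m\le1/T$ on $A_i$, the argument for (12) gives

$$|\sqrt{\alpha_\infty}-\sqrt{\alpha_{iB}}|\le C\sqrt\kappa.\tag{13}$$

**Step 6: summation.** Add (12) over the $B$ steps of group $i$, add (13), and use Cauchy–Schwarz:

$$\Big(\sqrt{z_i+\mathbb E[\rho F;A_i]}-\sqrt{z_i+\mathbb E[\rho_TF;A_i]}\Big)^2\le CB\sum_{j=(i-1)B}^{iB-1}\epsilon_j+C\kappa.$$

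By (7), the right sides sum over $i$ to at most $CB\kappa\le C\delta^2$. The reverse triangle inequality in $\mathbb R^B$ gives $|\sqrt{z+a}-\sqrt{z+a_T}|\le C\delta$. With (10) and (11), it follows that $|a-a_T|\le C\delta(r+\sqrt\Lambda)$. Combining this with (10) proves the proposition. □

### C.2 Proof of Theorem 2

Suppose first that $P$ is finitely supported. Put

$$\Sigma=G+r^2I,\qquad Y=\Sigma^{-1/2}VV^\top\Sigma^{-1/2},$$

so that $\mathbb EY\preceq I$. Let $V'=V\mathbf 1\{\operatorname{tr}Y>r^{-2}\}$ and $V''=V-V'$. Then $\Delta=\Delta'+\Delta''$, where $\Delta'$ and $\Delta''$ are the deviations associated with $V'$ and $V''$.

By Markov's inequality, $\Pr(V'\ne0)\le\min\{1,Dr^2\}\le e^\ell r^2$. Also $\mathbb EV'V'^\top\preceq G$. Hence Proposition 2 applies to $V'$ and to any selection from $\mathcal B_r$. Fix a sign, and consider the event that $\pm\Delta'(x)$ exceeds the bound of Proposition 2 for some $x\in\mathcal B_r$. If this event had probability at least $e^{-\tau}$, conditioning on it and selecting a violating $x$ would contradict the proposition. Each sign therefore fails with probability less than $e^{-\tau}$.

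The matrix $Y''=Y\mathbf 1\{\operatorname{tr}Y\le r^{-2}\}$ satisfies $\|Y''\|\le r^{-2}$ and $\mathbb E(Y'')^2\preceq r^{-2}I$. On $\mathcal B_r$ we have $x^\top\Sigma x\le2r^2$. By (4) with $t=K+\tau$, with probability at least $1-e^{-\tau}$,

$$\sup_{x\in\mathcal B_r}|\Delta''(x)|\le C(r\sqrt\kappa+\kappa)\le C\delta r.$$

This proves the theorem for finitely supported laws.

For a general law, round each row to a finite $\epsilon$-net of the unit ball. On the $\ell_1$ ball, this changes $\|x\|_G$ by at most $\epsilon$ and $\Delta(x)$ by at most $4\epsilon$. Apply the finite case with $r+\epsilon$, which still satisfies the hypotheses, and let $\epsilon\downarrow0$. □

### C.3 Proof of Corollary 1

Apply Theorem 2 with $V=X/\Gamma$, $x=y/\sqrt s$, $r^{-2}=\Gamma^2s$, $\ell=\log(\Gamma^2s)$ and $\tau=K$. Define $\varepsilon'\in(0,\varepsilon)$ by $h(1+\varepsilon')=2h(1+\varepsilon)/(2+\gamma)$. Then $\Lambda\le h(1+\varepsilon')r^2\le r^2$ and $\delta=\ell^{-1/4}\sqrt\Lambda\le r$.

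Since $h(1-\varepsilon')\ge h(1+\varepsilon')$, we have $\psi_\pm(r^2,\Lambda)\le\varepsilon'r^2$. Thus $|\Delta(x)|/r^2\le\varepsilon'+C\ell^{-1/4}$, which is at most $\varepsilon$ for large $\ell$. □

## D PROOF OF THEOREM 1(a)

Take $\ell=L$ and $\tau=\log(1/\eta)+C_1K$, where the absolute constant $C_1$ is chosen below. Every $r\ge\delta$ satisfies $r^{-2}\le n/K$, so Theorem 2 applies at every such scale. We will use

$$\sqrt\Lambda\le\sqrt2L^{1/4}\delta\le2D^{1/4}\delta.\tag{14}$$

For $\|x\|_1\le1$, write $a=\|x\|_{\hat G}^2$ and $b=\|x\|_G^2$. We show that, with probability at least $1-\eta$, all such $x$ satisfy

$$\big|\sqrt{a+\Lambda/6}-\sqrt b\big|\le\sqrt{\Lambda/2}+C\delta,\qquad|\sqrt a-\sqrt b|\le\sqrt\Lambda+CL^{1/8}\delta.\tag{15}$$

Taking $x=(p-q)/2$ and multiplying by $2R$ then gives part (a), because $\omega=2R\sqrt{\Lambda/2}$.

**The event.** To keep the number of scales bounded independently of $n$, we use only scales near the spectrum of $G$. Let $u_1,\dots,u_D$ be orthonormal eigenvectors of $G$, and put

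$$\sigma_0=\delta,\qquad\sigma_i=\max\{\|u_i\|_G,\delta\}\quad(1\le i\le D).$$

Let $\mathcal R$ consist of the numbers $D^2\sigma_i(1+1/L)^{-j}$, for $0\le i\le D$ and integers $j\ge0$, that are at least $\max\{\delta,\sigma_i/D^2\}$. Then $|\mathcal R|\le(D+1)(1+8L\log D)$. We require the conclusion of Theorem 2 for every $r\in\mathcal R$.

The scalar $u_i^\top VV^\top u_j$ is bounded in absolute value by $D$ and has second moment at most $D\sigma_i^2$. By (4), $|u_i^\top(\hat G-G)u_j|\le CD\delta\sigma_i$ except with probability $2e^{-\tau}$. We require this for all $1\le i,j\le D$. By Cauchy–Schwarz, every vector $y$ then satisfies

$$|\Delta(y)|\le CD^2\delta\,\|y\|\Big(\sum_{i=1}^D\sigma_i^2\langle y,u_i\rangle^2\Big)^{1/2}.\tag{16}$$

The total failure probability is at most $(3|\mathcal R|+2D^2)e^{-\tau}$, which is at most $\eta$ for a suitable $C_1$. Work on the resulting event. Fix $x$ and put $r=\max\{\sqrt b,\delta\}$.

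**Case 1: $r\in[\sigma_i/D^2,D^2\sigma_i]$ for some $0\le i\le D$.** Choose $r'\in\mathcal R$ with $r\le r'\le(1+1/L)r$. By Lemma 1 and (14),

$$\psi_\pm(r'^2,\Lambda)\le(1+3/L)\psi_\pm(r^2,\Lambda)\le\psi_\pm(r^2,\Lambda)+C\delta(r+\sqrt\Lambda).$$

Since $|b-r^2|\le\delta^2$, Theorem 2 at scale $r'$ provides $\bar a\ge0$ with

$$h(\bar a,r^2)\le\Lambda,\qquad|a-\bar a|\le C\delta(r+\sqrt\Lambda)\le C\delta(\sqrt{\bar a}+2\sqrt\Lambda).$$

Two applications of (2) give

$$\big|\sqrt{a+\Lambda/6}-\sqrt{\bar a+\Lambda/6}\big|\le C\delta,\qquad|\sqrt a-\sqrt{\bar a}|\le C\delta+C(\delta\sqrt\Lambda)^{1/2}\le CL^{1/8}\delta.$$

Lemma 1(b) for the pair $(\bar a,r^2)$, together with $|r-\sqrt b|\le\delta$, proves (15).

**Case 2: $r$ lies in none of these intervals.** Then $r=\sqrt b>D^2\delta$. Let $\sigma$ be the largest of $\sigma_0,\dots,\sigma_D$ below $r$, and put $\theta=D^2\sigma/r<1$. Note that $\theta r\in\mathcal R$ and $\theta r\ge D^2\delta$.

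Write $x=y+z$, where $y$ is the projection of $x$ onto the eigenvectors with $\sigma_i>r$. These eigenvectors satisfy $\sigma_i>D^2r$, and the others satisfy $\sigma_i\le\sigma$. Hence $\|y\|_G\le r$, $\|y\|\le D^{-2}$, $\|z\|\le1$ and $\|z\|_G\le\sigma$. By (16),

$$|\Delta(y)|\le C\delta r,\qquad|\Delta(z)|\le C\delta\theta r.$$

The vector $x'=\theta y+z$ satisfies $\|x'\|_1\le1+D^{-3/2}$ and $\|x'\|_G\le(1+D^{-2})\theta r$. So $x'/(1+D^{-3/2})\in\mathcal B_{\theta r}$. Theorem 2, Lemma 1(b) and (14) give

$$|\Delta(x')|\le(1+D^{-3/2})^2\Big(\theta r\sqrt{2\Lambda}+\Lambda/3+C\delta(\theta r+\sqrt\Lambda)\Big)\le\theta r(\sqrt{2\Lambda}+C\delta).$$

The identity

$$\Delta(x)=\Delta(x')/\theta+(1-\theta)\Delta(y)-(1/\theta-1)\Delta(z)$$

now yields $|a-r^2|\le r(\sqrt{2\Lambda}+C\delta)$. Since $\Lambda\le4\delta r$, the same bound holds for $a+\Lambda/6$.

Let $a'$ be either $a$ or $a+\Lambda/6$, and put $w=|\sqrt{a'}-r|$. First, $w\le|a'-r^2|/r\le CD^{1/4}\delta$, so $w^2\le C\delta r$. Second, $2rw\le|a'-r^2|+w^2$. Together these give $w\le\sqrt{\Lambda/2}+C\delta$, which implies (15). □

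## E PROOFS OF THE LOWER BOUNDS

Fix $\gamma\in(0,1/10)$. We let $L\to\infty$, which forces $K$, $L_*$ and $n$ to infinity, and afterwards let $\gamma\to0$. Put

$$k=\big\lfloor2(1-\gamma)^2\gamma^{-2}(K-L_*)\big\rfloor,\qquad N=\big\lfloor e^{(1-\gamma)L_*}\big\rfloor,\qquad A=2kN,\qquad\vartheta=\gamma\,\frac{1-\gamma}{1+\gamma}.$$

We write $[A]=\{1,\dots,A\}$.

### E.1 Rows that isolate any $k$ inputs

**Lemma 4.** *For large $L$ there are value matrices $V_1,\dots,V_A$, with rows of norm at most $R$, that have the following property. For every $k$-element set $S\subset[A]$ there are $p_S,q_S\in\mathcal S^D$ such that*

$$\|V_i^\top(p_S-q_S)\|=2R\vartheta\,\mathbf 1\{i\in S\}\qquad\text{for all }i\in[A].$$

*Proof.* It suffices to construct scalar values and multiply them by a fixed unit vector.

For each $S$, let $E_S$ be the set of $u\in\{\pm1\}^A$ with $\sum_{i\in S}u_i\ge\gamma k$. By symmetry, a uniform element of $E_S$ has mean $\theta\mathbf 1_S$ for some $\theta\ge\gamma$. By Stirling's formula, the density of $E_S$ is $e^{-k(\iota+o(1))}$, where

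$$\iota=\tfrac{1+\gamma}2\log(1+\gamma)+\tfrac{1-\gamma}2\log(1-\gamma)<\frac{\gamma^2}{2(1-\gamma)}.$$

This density is therefore eventually at least $e^{-(1-\gamma)(K-L_*)}$.

Draw $\lfloor D/4\rfloor$ independent uniform sign vectors, and put $m=\lfloor e^{L_*+\gamma K/2}/20\rfloor$. Since $e^K=2D$ and $K-L_*\ge K/2$, the expected number of draws in $E_S$ is at least $2m$. The binomial Chernoff bound shows that at least $m$ of them lie in $E_S$, except with probability $e^{-m/4}$.

Given which draws lie in $E_S$, those draws are independent and uniform on $E_S$. By (3), the mean of the first $m$ is within Euclidean distance $\gamma$ of $\theta\mathbf 1_S$, except with probability $\exp(-(\gamma\sqrt{m/A}-1)^2/2)$. For large $L$ we have $m/A\ge e^{\gamma K/4}$, while there are at most $A^k=e^{O_\gamma(K^2)}$ sets $S$. Hence some realization of the draws works for all $S$ simultaneously.

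To remove the approximation error, add the rows of a Sylvester–Hadamard matrix of order $A'\in[A,2A)$, restricted to their first $A$ coordinates. Any $y\in\mathbb R^A$, padded with zeros, has Hadamard coefficients of Euclidean norm $\|y\|/\sqrt{A'}$, and thus of $\ell_1$ norm at most $\|y\|$. So $\theta\mathbf 1_S$ is an exact linear combination of the listed vectors, with coefficients of $\ell_1$ norm at most $1+\gamma$.

Since $A=O_\gamma(Ke^{K/2})$, the list has at most $D/2$ members. Add their negatives and pad with zero vectors to obtain $D$ vectors in $[-1,1]^A$. Their average is zero, and their convex hull contains $\pm\frac{\gamma}{1+\gamma}\mathbf 1_S$. Mix the corresponding weights with the uniform weights, in proportions $1-\gamma$ and $\gamma$. This gives strictly positive weights $p_S$ and $q_S$ that represent $\vartheta\mathbf 1_S$ and $-\vartheta\mathbf 1_S$. Let $V_i$ be $R$ times the column formed by the $i$-th coordinates of the $D$ vectors. □

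Give $V_i$ probability $w_i$ and put the remaining mass on the zero matrix. Then

$$d_G(p_S,q_S)=2R\vartheta\Big(\sum_{i\in S}w_i\Big)^{1/2}.\tag{17}$$

The weights used below are $O_\gamma(L/n)$. Their sum is $O_\gamma(KLe^{(1-\gamma)L}/n)$, which tends to zero because $n/K\ge e^L-e$. They therefore define admissible laws.

### E.2 Proof of Proposition 1

Put $n'=(1+\gamma)n$. Extend the sample to an infinite sequence, and reveal the indices of its first $\mathrm{Poisson}(n')$ terms. With probability tending to one, these include the original $n$ terms. Given the weights, the revealed counts of the indices $i\in[A]$ are independent Poisson variables with means $n'w_i$.

**The plug-in estimator.** Take every $w_i$ equal to $w=(1-\gamma)\log N/n'$. The number of indices with count zero is binomial with mean $2kN^\gamma$. With probability tending to one, there is therefore a $k$-element set $S$ that the sample misses. For this set $\hat d(p_S,q_S)=0$, whereas (17) gives

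$$d_G(p_S,q_S)=2R\vartheta\sqrt{kw}=(1-O(\gamma)-o(1))\,2\sqrt2\,R\sqrt{L_*(K-L_*)/n}.$$

**An arbitrary estimator.** Let $t=\lfloor2(1-\gamma)^2\gamma^{-2}\log N\rfloor$ and $w_\pm=(1\pm\gamma)t/n'$. Label a uniformly random half of $[A]$ with $+$ and the other half with $-$. Give each index the weight that matches its label.

Let $\mathcal U$ be the set of indices whose count is exactly $t$, and let $\mathcal U_\pm$ be its parts with each label. An index of either label lies in $\mathcal U$ with probability

$$\frac{e^{-t}t^t}{t!}\,e^{-t(\pm\gamma-\log(1\pm\gamma))}\ge\frac1{e\sqrt t}\exp\Big(-\frac{t\gamma^2}{2(1-\gamma)}\Big)\ge\frac{N^{-(1-\gamma)}}{e\sqrt t}.$$

Thus $|\mathcal U_+|$ and $|\mathcal U_-|$ are binomial with means at least $kN^\gamma/(e\sqrt t)$. It follows that $|\mathcal U_\pm|/k\to\infty$ in probability.

Condition on the revealed data, on $|\mathcal U_+|$, and on any randomness of the estimator $\check d$. We may assume that at least $n$ terms were revealed, so that $\check d$ is now fixed. The prior and the likelihood are both unchanged by permuting labels within $\mathcal U$. Hence each of $\mathcal U_+$ and $\mathcal U_-$ is a uniformly random subset of $\mathcal U$ of its given size.

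Put $d_\pm=2R\vartheta\sqrt{kw_\pm}$. Call a $k$-element set $S\subset\mathcal U$ *low* if $\check d(p_S,q_S)\le(d_++d_-)/2$, and *high* otherwise.

Suppose that at least half of these sets are low. A uniform subset of size $|\mathcal U_+|$ can be generated by taking the union of $\lfloor|\mathcal U_+|/k\rfloor$ independent uniform $k$-element subsets and completing it uniformly at random. So $\mathcal U_+$ contains a low set with conditional probability at least $1-2^{-\lfloor|\mathcal U_+|/k\rfloor}$. By (17), the true distance for that set is $d_+$. If instead at least half of the sets are high, the same argument finds a high set inside $\mathcal U_-$, whose true distance is $d_-$.

With probability tending to one, the uniform error is therefore at least

$$\frac{d_+-d_-}2\ge R\vartheta\gamma\sqrt{kt/n'}=(1-O(\gamma)-o(1))\,2R\sqrt{L_*(K-L_*)/n},$$

where we used $\sqrt{1+\gamma}-\sqrt{1-\gamma}\ge\gamma$. These probability bounds do not depend on $\check d$, and the worst-case risk is at least the average over labels. Letting $\gamma\to0$ proves both claims. □

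### E.3 Proof of Theorem 1(b) and (c)

Integrating the tail bounds in part (a) gives

$$\sup_P\mathbb E\sup_{p,q}|\tilde d-d_G|\le(1+CL^{-1/4})\,\omega,\qquad\mathcal M_{\rm plug}\le(\sqrt2+CL^{-1/8})\,\omega.\tag{18}$$

Together with Proposition 1, this proves the inequalities in (c). If $L\le K/2$, then $\chi=\sqrt{1-L/K}$, and otherwise $\chi=\frac12\sqrt{K/L}$. In both cases $\chi\in[\frac12,1]$. When $\log n=o(\log D)$ and $\log D=o(n)$, we have $L\sim\log(n/\log D)\to\infty$ and $L/K\to0$. Then $\chi\to1$, which gives the exact asymptotics.

The upper bound in (b) follows from (18) and from $\hat d,d_G\in[0,2R]$. By (c), there is an absolute constant $L_0$ such that $\mathcal M\ge\omega/4$ whenever $L\ge L_0$.

For $L<L_0$ we use Anonymous (2026, Proposition 3). It states that, for all $n\ge1$, $D\ge3$ and $d_{\rm out}\ge1$, every estimator of $d_G^2$ has worst-case expected uniform error at least $(R^2/256)\min\{1,\sqrt{\log D/n}\}$. Clipping an estimator $\check d$ to $[0,2R]$ does not increase its error, and afterwards $|\check d^2-d_G^2|\le4R|\check d-d_G|$. Hence, for $L<L_0$,

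$$\mathcal M\ge\frac R{1024}\min\big\{1,\sqrt{\log D/n}\big\}\ge c\min\{R,\omega\}.\qquad\square$$
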